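# SHARP ANGULAR BREAKDOWN POINTS FOR KERNEL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The angular breakdown point is the fraction of outliers needed to make a fitted classification function orthogonal to its target. For an unbounded loss and an unbounded kernel with a $d$-dimensional feature space, the known bounds are $1/n$ and $d/n$. We determine the optimal upper bound for every kernel. It is $\rho_K/n$, where $\rho_K$ is a geometric invariant that we call the rank at infinity. For polynomial kernels on $R^p$, we show that $\rho_K=p+1$ in degree two, and that $\rho_K=(1+o(1))d/p$ as $p\to\infty$, uniformly over all higher degrees. The bound thus improves by a factor of order $p$. For $p\ge2$, it holds with equality under suitable distributions, for all the standard convex losses and every tuning parameter. We also characterize the finite-dimensional kernels that admit a bound of order $1/n$, which corrects the hypotheses of the $d/n$ bound.

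*MSC subject classifications.* Primary 62H30; secondary 62G35.

*Key words and phrases.* Breakdown point, classification, polynomial kernel, reproducing kernel Hilbert spaces, robustness.

## 1. Introduction.

Kernel methods are standard tools for binary classification. Given observations $(x_i,y_i)$ with $y_i\in\{-1,1\}$, a large margin classifier minimizes a penalized average of the losses $\ell(y_i(b+f(x_i)))$ and predicts with the sign of $b+f$. The usual choices of $\ell$, such as the hinge, deviance and exponential losses, are unbounded. It is therefore natural to ask how many outliers these methods can withstand.

Several criteria have been used to study this question. Hable and Christmann (2011) established qualitative robustness for bounded kernels. Kanamori, Fujiwara and Takeda (2014) evaluated the finite sample breakdown point [Donoho and Huber (1983)] of a robust support vector machine. Zhao, Yu and Liu (2018), hereafter ZYL, observed that outliers act mainly on the direction of the estimate, and introduced the angular breakdown point. Qian et al. (2019) extended it to multicategory problems, and Werner (2021) developed an analogue for ranking.

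For unbounded losses, ZYL showed that one outlier breaks a linear classifier. Their Theorem 3 gives the upper bound $d/n$ for unbounded kernels with a $d$-dimensional feature space, while their lower bound in this case is $1/n$. To our knowledge, neither has been improved. The gap is wide, since a polynomial kernel of degree $k$ on $R^p$ has $d=\binom{p+k}{k}$. Related counting problems arise in data poisoning [Koh, Steinhardt and Liang (2022), Lu, Kamath and Yu (2023)] and in machine teaching [Kumar et al. (2021)]. There the counts concern reaching a prescribed classifier, and they do not determine the angular breakdown point.

In this paper, we identify the smallest constant $\rho_K$ that can replace $d$. It depends on the kernel alone. For polynomial kernels, it equals $p+1$ when $k=2$ and is asymptotic to $d/p$ when $k\ge3$. We also find a dichotomy in finite dimensions. If the space contains no nonconstant bounded function, then $\rho_K\le d$. Otherwise, the classifier can resist a positive fraction of outliers, even when the hypotheses of Theorem 3 of ZYL hold.

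Section 2 motivates and defines the rank at infinity. Section 3 treats general kernels, and Section 4 treats polynomial kernels. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Motivation and definition of rank at infinity.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X_0$, with kernel $K$ and measurable feature map $\phi(x)=K(x,\cdot)$. For a sample $\mathbb Z_n$ and $\lambda>0$, a *fit* is a global minimizer over $R\times\mathcal H$ of

$$L(b,f,\mathbb Z_n)=\frac1n\sum_{i=1}^n\ell\big(y_i(b+f(x_i))\big)+\lambda\|f\|^2 .$$

We use two assumptions on the loss.

(A1) $\ell$ is nonnegative and continuous, and $\ell(u)\to\infty$ as $u\to-\infty$.

(A2) $\ell$ is convex, is twice continuously differentiable near $0$, and has $\alpha_0:=-\ell'(0)>0$.

The hinge, deviance, exponential and square losses satisfy both. Under (A1), a fit exists whenever both labels occur. ZYL restrict the intercept to a sufficiently large interval. By (A.1) below, this restriction does not affect our results.

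If $\mathcal H$ contains the constant functions, every fitted $f$ is orthogonal to them, because $b$ is not penalized. We then replace $\mathcal H$ by their orthogonal complement and project $\phi$ and all reference functions onto it. *From now on, $\mathcal H$ contains no nonzero constant.*

For a reference function $g\in\mathcal H$, the angular breakdown point is

$$\varepsilon(g,\mathbb Z_n)=\min\Big\{\frac mn:\ \inf\,\langle \tilde f,g\rangle\le0\Big\}.\tag{2.1}$$

The infimum is over the fits $(\tilde b,\tilde f)$ of all samples $\tilde{\mathbb Z}_n$ obtained by replacing at most $m$ observations. The *sample* version takes $g=\hat f$, the function fitted to $\mathbb Z_n$. The *population* version takes $g=f_0$, where $(b_0,f_0)$ minimizes $E\ell(Y(b+f(X)))$.

The infimum allows outliers to tend to infinity, as in the proofs of ZYL. Their definition can also be read as requiring one contaminated sample with $\langle\tilde f,g\rangle\le0$. We write $\varepsilon^\circ$ for that version. Since $\varepsilon\le\varepsilon^\circ$, all our lower bounds apply to both. Proposition 2 gives upper bounds for $\varepsilon^\circ$.

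### 2.1. *Motivation.*

The $d/n$ bound rests on writing $g=\sum_ja_j\phi(x_j)$ with distant points $x_j$, and giving $x_j$ the label $y_j=-\operatorname{sign}(a_j)$. An unbounded loss then forces $y_j\tilde f(x_j)\ge-C$ for some constant $C$. Hence $\langle\tilde f,g\rangle\le C\sum_j|a_j|$. To conclude, one needs the coefficients to tend to zero, and large values of $K(x_j,x_j)$ do not guarantee this.

*Toy example.* Let $K(x,x')=xx'+\sin x\sin x'$ on $R$, so that $d=2$. For large integers $N$, the points $2\pi N$ and $2\pi N+\pi/2$ have long, linearly independent feature vectors. The hypotheses of Theorem 3 of ZYL therefore hold.

Let $X$ take each of the values $\pm\pi/2$ with probability $3/8$, and each of $\pm3\pi/2$ with probability $1/8$. Let $P(Y=1\mid X)=(1+e^{-\sin X})^{-1}$. For the deviance loss, $f_0=\sin$. We show in Section 3.3 that both angular breakdown points stay away from zero as $n\to\infty$. Thus the bound $2/n$ fails here.

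### 2.2. *Definition of rank at infinity.*

For an integer $r\ge0$ and $s>0$, put

$$V_r(s)=\Big\{\sum_{j=1}^ra_j\phi(x_j):x_j\in\mathcal X_0,\ \sum_{j=1}^r|a_j|\le s\Big\},\qquad \gamma_r(g)=\lim_{s\downarrow0}\operatorname{dist}(g,V_r(s)).$$

DEFINITION 1. The *rank at infinity* of $g$ is $\rho(g)=\min\{r:\gamma_r(g)=0\}$, with $\min\emptyset=\infty$. The rank at infinity of the kernel is $\rho_K=\sup_{g\in\mathcal H}\rho(g)$.

This resembles the border rank of a tensor, with the additional requirement that the coefficients vanish in the limit. The function $\gamma_r$ is 1-Lipschitz and satisfies $\gamma_r(tg)=|t|\gamma_r(g)\le\|tg\|$. In particular, $\{g:\rho(g)\le r\}$ is closed.

## 3. Angular breakdown point for general kernels.

In this section, we bound the angular breakdown point by the rank at infinity and show that the bound is optimal. We then decide when it is finite.

### 3.1. *The upper bound.*

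THEOREM 1. *Assume (A1), and let $\mathbb Z_n$ contain both labels. For every $\lambda>0$ and every $g$ with $\rho(g)\le n-2$,*

$$\varepsilon(g,\mathbb Z_n)\le\rho(g)/n .$$

*In particular, if $n\ge\rho_K+2$, the sample and population angular breakdown points are at most $\rho_K/n$.*

The proof refines the argument of ZYL recalled in Section 2.1. It needs neither convexity nor finite dimension. For the linear kernel, $g=s\phi(g/s)$ gives $\rho_K=1$, and we recover their value $1/n$.

### 3.2. *A matching lower bound.*

Theorem 1 uses one particular arrangement of outliers. The next result controls all arrangements. In asymptotic statements, $\mathbb Z_n$ consists of the first $n$ terms of an i.i.d. sequence from $P$, and $\lambda$ is fixed.

THEOREM 2. *Assume (A1) and (A2). There is a constant $c_\ell>0$, depending only on the loss, with the following property. Suppose that $EY=0$, that $\phi(X)$ lies almost surely in a set of diameter $\kappa<\infty$, and that $\mu=E[Y\phi(X)]$ has $\rho(\mu)>r$. If*

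$$\kappa^2/\lambda\le c_\ell\,\gamma_r(\mu)/\|\mu\|,\tag{3.1}$$

*then almost surely, for all large $n$,*

$$\varepsilon(\hat f,\mathbb Z_n)>r/n\qquad\text{and}\qquad\varepsilon(\mu,\mathbb Z_n)>r/n .$$

COROLLARY 1. *Assume (A1) and (A2). For every integer $0\le r<\rho_K$, there are a finitely supported $P$ and $\lambda>0$ such that almost surely $\varepsilon(\hat f,\mathbb Z_n)>r/n$ for all large $n$.*

Hence, if $\rho_K$ is finite, it is exactly the smallest constant that can replace $d$ in the $d/n$ bound. If it is infinite, no constant can. The answer is the same for all losses satisfying (A1) and (A2), whether they grow linearly or exponentially.

### 3.3. *Kernels of finite dimension.*

Outliers have a limited effect on the objective value of a bounded function. ZYL use this observation for bounded kernels, but one good bounded function is enough. Let $(b_\lambda,f_\lambda)$ minimize

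$$Q(b,f)=E\ell(Y(b+f(X)))+\lambda\|f\|^2 .$$

PROPOSITION 1. *Assume (A1) and (A2). Let $P$ have finite support and give positive probability to both labels. Suppose that $Q(b',h)-\min Q<\lambda\|f_\lambda\|^2$ for some $b'\in R$ and some $h\in\mathcal H$ bounded on $\mathcal X_0$. Then almost surely*

$$\liminf_n\varepsilon(\hat f,\mathbb Z_n)>0\qquad\text{and}\qquad\liminf_n\varepsilon(f_\lambda,\mathbb Z_n)>0 .$$

In the toy example, $E(X\mid\sin X,Y)=0$, so Jensen's inequality shows that $f_\lambda$ is a multiple of $\sin$. The multiple is positive because $EY=0$ and $E(Y\sin X)>0$. Proposition 1 with $(b',h)=(b_\lambda,f_\lambda)$ proves the claim of Section 2.1 for every $\lambda>0$.

THEOREM 3. *Assume (A1) and (A2), and let $\mathcal H$ have finite dimension.*

(i) *If $\mathcal H$ contains no nonconstant bounded function, then $\rho_K\le\dim\mathcal H$.*

(ii) *Otherwise $\rho_K=\infty$, and there are $P$ and $\lambda>0$ for which $\liminf_n\varepsilon(\hat f,\mathbb Z_n)>0$ almost surely.*

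## 4. Angular breakdown point for polynomial kernels.

We now take $K(x,x')=(c_0+x^Tx')^k$ on $R^p$, with $c_0>0$, and put $d=\binom{p+k}{k}$. After the constants are removed, $\mathcal H$ consists of the polynomials of degree at most $k$ that vanish at the origin. Theorem 3 gives $\rho_K\le d-1$, but the true value is much smaller when $p$ is large.

THEOREM 4. (i) *We have $\rho_K=1$ if $k=1$, $\rho_K=p+1$ if $k=2$, and $\rho_K=k$ if $p=1$.*

(ii) *There is an absolute constant $C$ such that, for all $k\ge3$ and $p\ge1$,*

$$\frac{d-1}{p+1}\le\rho_K\le\min\Big\{2\Big\lceil\frac d{p+1}\Big\rceil+2,\ \ (1+Cp^{-1/5})\frac d{p+1}\Big\}.$$

*Moreover, $\rho(g)\ge(d-1)/(p+1)$ for all $g$ outside a proper algebraic subset of $\mathcal H$.*

For the quadratic kernel with $p=10$, used in Example 4 of ZYL, the bound falls from $66/n$ to the optimal $11/n$. For a cubic kernel with $p=30$, we have $d=5456$, whereas $176\le\rho_K\le354$.

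Corollary 1 concerns the sample version and a suitable $\lambda$. For polynomial kernels, equality occurs in both versions and for every $\lambda$.

THEOREM 5. *Assume (A1) and (A2), and let $p\ge2$. For every $\lambda>0$, there is a finitely supported $P$, with a unique population optimizer $(b_0,f_0)$, such that almost surely, for all large $n$,*

$$\varepsilon(f_0,\mathbb Z_n)=\varepsilon(\hat f,\mathbb Z_n)=\rho_K/n .$$

Finally, the improvement does not depend on the infimum in (2.1). Let $n_+$ and $n_-$ be the class sizes, and let $\theta=\max(n_+/n_-,n_-/n_+)$.

PROPOSITION 2. *Let $\ell$ be convex and satisfy (A1), and let $p\ge2$. Put*

$$m=p+2\quad(k=2),\qquad m=(1+Cp^{-1/5})\,d/p+C_k\theta p^{k-2}\quad(k\ge3),$$

*where $C$ is absolute and $C_k$ depends only on $k$. If $n_+,n_-\ge m$, one can replace the inputs of at most $m$ observations, keeping their labels, so that every fit has $\tilde f=0$ for every $\lambda>0$. Hence $\varepsilon^\circ(g,\mathbb Z_n)\le m/n$ for all $g$.*

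For $k=2$, this exceeds the lower bound of Theorem 5 by one observation. For fixed $k\ge3$ and bounded $\theta$, the ratio of the two bounds tends to one as $p\to\infty$.

## 5. Discussion.

With an unbounded convex loss, the largest number of outliers that may be needed to break a kernel classifier is the rank at infinity of its kernel. For polynomial kernels, this is smaller than the dimension by a factor of order $p$, because each outlier has $p$ free coordinates.

Three questions remain. For $k\ge3$ and $p\ge2$, we have evaluated $\rho_K$ asymptotically, and within a factor of about two for every $p$, but not in closed form. We do not know whether the optimal constants for $\varepsilon$ and $\varepsilon^\circ$ agree exactly. Our lower bounds also keep $\lambda$ fixed, and a given distribution may need fewer outliers when $\lambda$ decreases with $n$.

## APPENDIX: PROOFS

We first record a bound used throughout. Put $B=(\ell(0)/\lambda)^{1/2}$ and $T(t)=\sup\{u:\ell(-u)\le t\ell(0)\}<\infty$ for $t\ge1$. Suppose that the retained observations satisfy $\|\phi(x_i)\|\le C_\phi$, and that each label occurs at least $\pi_0n>0$ times among them. Every fit $(b,f)$ has objective value at most $\ell(0)$, so each class has a retained point with loss at most $\ell(0)/\pi_0$. Hence

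$$\|f\|\le B,\qquad|b|\le T(1/\pi_0)+BC_\phi,\qquad y_i(b+f(x_i))\ge-T(n).\tag{A.1}$$

The last inequality holds for the outliers as well.

### A.1. Proof of Theorem 1.

Let $r=\rho(g)$ and $s>0$. Choose $\sum_{j\le r}a_j\phi(x_j)\in V_r(s)$ within distance $s$ of $g$, and choose labels with $a_j=-|a_j|y_j$. Replace $r$ observations by the $(x_j,y_j)$, retaining both labels among the others. By (A.1) with $\pi_0=1/n$, every fit has $|b|\le M$, with $M$ independent of $s$. Therefore

$$\langle f,g\rangle\le sB-\sum_j|a_j|y_jf(x_j)\le s\{B+T(n)+M\}.$$

Let $s\downarrow0$. □

### A.2. Proofs of Theorem 2 and Corollary 1.

Choose $u_0,\Lambda>0$ with $|\ell'(u)+\alpha_0|\le\Lambda|u|$ for $|u|\le u_0$. Set $c_\ell=\min\{1/(6\Lambda),u_0^2/\ell(0)\}$, $\gamma=\gamma_r(\mu)>0$ and $\tau=\Lambda\kappa^2/\lambda$. Then (3.1) gives

$$\kappa B\le u_0,\qquad \tau\le\gamma/(6\|\mu\|)\le1/6 .$$

Work on the almost sure event that all $\phi(x_i)$ lie in the given set and that the sample means of $Y$ and $Y\phi(X)$ converge. Let $(b,f)$ be a fit after at most $r$ replacements, and let $I$ index the retained points. All $o(1)$ terms below are uniform over the replacements and the fits. By (A.1), $b$ and $f$ are uniformly bounded for large $n$.

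As in the poisoning literature cited in Section 1, we use the optimality conditions. With $u_i=y_i(b+f(x_i))$, there are $\alpha_i\in-\partial\ell(u_i)$ such that

$$\sum_i\alpha_iy_i=0,\qquad2\lambda f=\frac1n\sum_i\alpha_iy_i\phi(x_i).\tag{A.2}$$

*Step 1: each coefficient $\alpha_i/n$ is small.* By (A.2), $\sum_i\alpha_iu_i=2n\lambda\|f\|^2\ge0$. Convexity gives $\alpha_iu_i\le\ell(0)-\ell(u_i)\le\ell(0)$. Hence $|\alpha_iu_i|\le n\ell(0)$ for all $i$.

Fix $t>0$. If $|u_i|>t$, then $|\alpha_i|/n\le\ell(0)/t$. Otherwise, $|\alpha_i|$ is bounded by a constant depending only on $\ell$ and $t$. Since $t$ is arbitrary, $\max_i|\alpha_i|/n=o(1)$. Thus

$$v:=\frac1n\sum_{i\notin I}\alpha_iy_i\phi(x_i)\in V_r(s_n)\qquad\text{for some }s_n\to0 .$$

*Step 2: the retained coefficients are nearly constant.* We claim that

$$\frac1n\sum_{i\in I}|\alpha_i-\alpha_0|\le\Lambda\kappa\|f\|+o(1).\tag{A.3}$$

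Step 1, (A.2) and $EY=0$ give

$$\frac1n\sum_{i\in I}(\alpha_i-\alpha_0)y_i=o(1).\tag{A.4}$$

Suppose that the values $b+f(x_i)$, $i\in I$, are all nonnegative or all nonpositive. By monotonicity of $\partial\ell$, the summands in (A.4) then have a common sign, and (A.3) follows. Otherwise these values change sign. Since they differ by at most $\kappa\|f\|$, we have $|u_i|\le\kappa\|f\|\le u_0$ on $I$, which again gives (A.3).

*Step 3: the fit is not small.* Center the vectors $\phi(x_i)$, $i\in I$, at one of them. Then (A.2)–(A.4) yield

$$\|2\lambda f-\alpha_0\mu-v\|\le\tau\lambda\|f\|+o(1).\tag{A.5}$$

Since $\|\alpha_0\mu+v\|\ge\alpha_0\gamma-o(1)$, we obtain

$$\lambda\|f\|\ge\alpha_0\gamma/3-o(1).\tag{A.6}$$

*Step 4: the fit has the right direction.* Drop the losses of the outliers, and use $\ell(u)\ge\ell(0)-\alpha_0u$ on $I$. This gives

$$\ell(0)\ge L(b,f,\tilde{\mathbb Z}_n)\ge\ell(0)-\alpha_0\langle f,\mu\rangle+\lambda\|f\|^2-o(1).$$

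With (A.6), it follows that $\langle f,\mu\rangle\ge\gamma\|f\|/3-o(1)$.

For the clean fit, (A.5) holds with $v=0$. It gives first $\lambda\|\hat f\|\le\alpha_0\|\mu\|+o(1)$, and then

$$\|(2\lambda/\alpha_0)\hat f-\mu\|\le\tau\|\mu\|+o(1)\le\gamma/6+o(1).$$

Hence $(2\lambda/\alpha_0)\langle f,\hat f\rangle\ge\gamma\|f\|/6-o(1)$. By (A.6), both $\langle f,\mu\rangle$ and $\langle f,\hat f\rangle$ eventually exceed a positive constant, uniformly. This proves Theorem 2.

For the corollary, the differences $\phi(x)-\phi(x')$ span a dense subspace, since a function orthogonal to all of them is constant. The nonempty open set $\{\gamma_r>0\}$ therefore contains a finite sum $g=\sum_jw_j\phi(x_j)$ with $\sum_jw_j=0$. Give $(x_j,\operatorname{sign}w_j)$ probability proportional to $|w_j|$. Then $EY=0$ and $\mu$ is a positive multiple of $g$, so (3.1) holds for large $\lambda$. □

### A.3. Proofs of Proposition 1 and Theorem 3.

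Replace at most $\delta n$ observations, where $\delta$ is less than half the smaller class probability. By (A.1), for large $n$ all fits lie in a fixed bounded set. On this set, $L(\cdot,\cdot,\mathbb Z_n)\to Q$ uniformly almost surely, and the losses of clean points are at most some constant $A$. Put $A'=\sup_{x,y}\ell(y(b'+h(x)))<\infty$. Every fit $(b,f)$ satisfies

$$Q(b,f)-o(1)\le L(b,f,\tilde{\mathbb Z}_n)+\delta A\le L(b',h,\tilde{\mathbb Z}_n)+\delta A\le Q(b',h)+\delta(A+A')+o(1).$$

Convexity of $\ell$ gives $Q(b,f)\ge\min Q+\lambda\|f-f_\lambda\|^2$. So, for small $\delta>0$, there is $\beta<1$ such that eventually $\|f-f_\lambda\|\le\beta\|f_\lambda\|$ for all fits. Comparing the clean fit with $(b_\lambda,f_\lambda)$ in the same way gives $\hat f\to f_\lambda$. Thus $\langle f,f_\lambda\rangle$ and $\langle f,\hat f\rangle$ are both at least $(1-\beta)\|f_\lambda\|^2-o(1)$. This proves Proposition 1.

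For Theorem 3(i), the convex hull of $\{\pm\phi(x)\}$ is all of $\mathcal H$. Otherwise it would lie in a half-space, whose normal would be a nonzero bounded function. So, for any $g$ and $s>0$, we can write $g=\sum_ja_j\phi(x_j)$ with $a_j\ne0$ and $\sum_j|a_j|\le s$. If the $\phi(x_j)$ are dependent, move $(a_j)$ along a linear relation, in a direction that does not increase $\sum_j|a_j|$, until a coefficient vanishes. Repeating this leaves at most $\dim\mathcal H$ terms.

For (ii), let $h\ne0$ be bounded. Since $|\langle h,v\rangle|\le s\sup|h|$ on $V_r(s)$, we have $\rho(h)=\infty$. In finite dimension, the construction in Corollary 1 gives a finitely supported $P$ with $EY=0$ and $\mu$ a positive multiple of $h$. Put $f^*=\alpha_0\mu/(2\lambda)$ and $q^*=\ell(0)-\lambda\|f^*\|^2$. The tangent inequality and Taylor's formula give, as $\lambda\to\infty$,

$$Q(b,f)\ge q^*+\lambda\|f-f^*\|^2,\qquad Q(0,f^*)=q^*+O(\lambda^{-2}).$$

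Thus $Q(0,f^*)-\min Q=O(\lambda^{-2})$ and $\|f_\lambda-f^*\|=O(\lambda^{-3/2})$, so that $\lambda\|f_\lambda\|^2$ has exact order $\lambda^{-1}$. Since $f^*$ is bounded, Proposition 1 applies for large $\lambda$. □

### A.4. Two lemmas on symmetric tensors.

Let $V=S^k(R^D)$ be the space of symmetric tensors of order $k\ge3$, with $D\ge2$. Products of vectors denote symmetric products.

A *null configuration* of size $r$ consists of nonzero numbers $c_1,\dots,c_r$ and nonzero vectors $v_1,\dots,v_r$ with $\sum_jc_jv_j^k=0$. It is *regular* if the subspaces $v_j^{k-1}R^D$ span $V$. In that case, the map

$$F(w_1,\dots,w_r)=\sum_jc_jw_j^k\tag{A.7}$$

has a surjective differential at $(v_j)$. The image of every neighborhood of $(v_j)$ then contains a neighborhood of $0$. By homogeneity, $F$ is onto.

The first lemma is a form of the stationarity lemma of Blomenhofer and Casarotti (2023), which extends arguments of Ådlandsvik and Nenashev. We adapt their proof to the real setting.

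LEMMA 1. *If $U\subset V$ is a subspace of dimension $u\ge1$, then $V$ is a sum of at most $u^{-1}\dim V+u$ translates $AU$, with $A\in GL_D(R)$.*

PROOF. The representation of $GL_D(R)$ on $V$ is irreducible. Hence the translates of $U$ span $V$, and every proper subspace has $t=\dim V$ translates with zero intersection. Let $e_s$ be the largest dimension of a sum of $s$ translates of $U$, and put $\delta_s=e_s-e_{s-1}$. Then $\delta_1=u$, and $\delta_s>0$ whenever $e_{s-1}<t$.

Fix $s\ge2$ with $e_{s-1}<t$. Choose translates $U_0,U_1,\dots,U_{t(s-1)}$ with two properties:

(a) Any $j\le s+1$ of them have a sum of dimension $e_j$.

(b) The sums $W_1,\dots,W_t$ of consecutive groups of $s-1$ among $U_1,U_2,\dots$ have zero intersection.

To see that this is possible, consider the map $(\xi_l)\mapsto(\xi_1-\xi_2,\dots,\xi_1-\xi_t)$ on $\prod_lW_l$. Its rank is $\sum_l\dim W_l-\dim\bigcap_lW_l$. The maximal value $te_{s-1}$ implies (b), and it is reached by translates of a single sum. So (a) and (b) follow from finitely many maximal rank conditions on matrices depending polynomially on the group elements. These hold simultaneously outside a proper algebraic set.

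For a set $J$ of $s-1$ or $s$ positive indices, $E_J=U_0\cap\sum_{i\in J}U_i$ has dimension $u-\delta_{|J|+1}$. Hence $\delta_{s+1}\le\delta_s$. Suppose that equality holds. Then adding an index to a set of size $s-1$ does not change $E_J$. Exchanging indices one at a time shows that $E_J$ is the same for all such sets. By (b) it is zero, so $\delta_s=u$.

The increments therefore take each value $1,\dots,u-1$ at most once, and the value $u$ at most $t/u$ times. □

LEMMA 2. *There is a regular null configuration of size at most*

$$\min\Big\{2\Big\lceil\frac{\dim V}{D}\Big\rceil+2,\ \ (1+CD^{-1/5})\frac{\dim V}{D}\Big\},$$

*where $C$ is an absolute constant.*

PROOF. By the theorem of Alexander and Hirschowitz (1995), for $k\ge3$ the spaces $v_j^{k-1}\mathbb C^D$ at $\lceil\dim V/D\rceil+1$ general points span $S^k(\mathbb C^D)$. Real points are Zariski dense, so the $v_j$ may be taken real. Listing each twice, with coefficients $1$ and $-1$, gives the first bound. This is the doubling idea of Blekherman and Teitler (2015). It also gives the second bound for bounded $D$, so we now take $D$ large.

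Put $q=\lfloor D^{1/5}\rfloor$. Let $\nu_1$ be the signed measure on $R^q$ with mass $1$ at each standard basis vector and at $(-1,\dots,-1)$, and mass $-(q+1)$ at $0$. It annihilates affine functions, but not $\|z\|^2$. So $1,z_1,\dots,z_q,\|z\|^2$ form a basis of the functions on its support.

Let $\nu_2$ have mass $(-1)^i\binom{k-3}{i}$ at $i=0,\dots,k-3$. It annihilates polynomials of degree less than $k-3$, and the monomials of degrees $0,\dots,k-3$ form a basis on its support.

The product $\nu=\nu_1\otimes\nu_1\otimes\nu_2$ is supported on a set $Z\subset R^{2q+1}$ of $N=(k-2)(q+2)^2$ points. A monomial with nonzero integral has degree at least $2+2+(k-3)=k+1$. Hence the vectors $v_z=(1,z,0)\in R^D$, with coefficients $\nu(\{z\})$, form a null configuration.

Among the $N$ products of the basis functions above, at most $2q+2$ have degree $k$ or more. Polynomials of degree at most $k-1$ thus restrict to a space of dimension at least $N-2q-2$ on $Z$. The span of the $v_z^{k-1}$ has the same dimension. Multiplying by the $D-2q-2$ unused coordinate vectors, we see that the dimension $u$ of $U=\sum_zv_z^{k-1}R^D$ satisfies

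$$(N-2q-2)(D-2q-2)\le u\le ND .$$

A union of linear images of this configuration is again null. By Lemma 1, some such union is regular and has size at most

$$\frac{N\dim V}{(N-2q-2)(D-2q-2)}+N^2D=\{1+O(D^{-1/5})\}\frac{\dim V}{D}+O(k^2D^{9/5}),$$

with absolute constants. For $D\ge5$, the ratio $\binom{D+k-1}{k}/k^2$ increases in $k\ge3$. Hence $\dim V/D\ge k^2D^2/54$, and the last term is absorbed in the error of the first. □

### A.5. Proof of Theorem 4.

The rank at infinity is invariant under linear isomorphisms of the feature space. We may therefore take $\phi(x)=(x,x^2,\dots,x^k)\in\bigoplus_{i=1}^kS^i(R^p)$.

(i) The case $k=1$ was noted after Theorem 1.

Let $p=1$. Theorem 3 gives $\rho_K\le k$. Suppose that $(1,0,\dots,0)$ is a limit of sums of fewer than $k$ terms $a_j\phi(x_j)$ with $a_j\to0$. Passing to a subsequence and dropping the terms with bounded $x_j$, we may assume that all $|x_j|\to\infty$. The coefficient vector of the polynomial $x\prod_j(1-x/x_j)$ is orthogonal to these sums and also tends to $(1,0,\dots,0)$. This is a contradiction.

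Let $k=2$. Consider the dense set of $g=(v,M)$ with $M$ invertible and $t=v^TM^{-1}v\ne0$. The matrix $M-vv^T/t$ annihilates $M^{-1}v$, so it equals $\sum_{j<p}\sigma_jw_jw_j^T$ for some vectors $w_j$ and signs $\sigma_j$. As $A\to\infty$,

$$\sum_{j<p}\frac{\sigma_j}{A^2}\phi(Aw_j)+\Big(\frac1{2tA^2}+\frac1{2A}\Big)\phi(Av)+\Big(\frac1{2tA^2}-\frac1{2A}\Big)\phi(-Av)\to g .$$

Since $\{\rho\le p+1\}$ is closed, $\rho_K\le p+1$.

Conversely, suppose that $(v',M')=\sum_{j\le p}a_j\phi(x_j)\to g$ with $a_j\to0$. Let $X$ be the square matrix with columns $x_j$. Then $v'=Xa$, and $M'=X\operatorname{diag}(a)X^T$ is eventually invertible. So $v'^TM'^{-1}v'=\sum_ja_j\to0$, contradicting $t\ne0$.

(ii) If $r(p+1)<d-1$, the $d-1$ coordinates of $\sum_{j\le r}a_j\phi(x_j)$ are algebraically dependent polynomials in $(a_j,x_j)$. Hence $\{\rho\le r\}$ lies in a proper algebraic set. This proves both lower bounds.

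For the upper bound, take the configuration of Lemma 2 with $D=p+1$, so that $\dim V=d$. Let $r$ be its size. After a linear change of coordinates, every $v_j$ has a nonzero first coordinate. For $(w_j)$ near $(v_j)$, we can then write $c_jw_j^k=a_j(1,x_j)^k$, with $\sum_j|a_j|\le s_0$ for a fixed $s_0$.

There is a linear surjection from $V$ to the feature space that sends $(1,x)^k$ to $\phi(x)$. By the local surjectivity of (A.7), $V_r(s_0)$ contains a neighborhood of $0$. Replacing each $x_j$ by $Ax_j$ shows that $V_r(s_0)$ is invariant under the dilations

$$(g_1,\dots,g_k)\mapsto(Ag_1,\dots,A^kg_k),\qquad A>0.$$

It is therefore the whole space. So is $V_r(s)=(s/s_0)V_r(s_0)$ for every $s>0$, and $\rho_K\le r$. □

### A.6. Proof of Theorem 5.

Put $r=\rho_K-1$. In the nonempty open set $\{\gamma_r>0\}$, choose a polynomial $g$ of degree $k$ that is irreducible over $\mathbb C$ and has $\nabla g(0)\ne0$. For $k\ge2$, this is possible because reducible forms make up an algebraic set, and that set omits the homogenization of $x_1+x_2^k\in\mathcal H$. Choose an open ball $G$ about $0$ on which $\nabla g\ne0$, so small that $\kappa=\operatorname{diam}\phi(G)$ satisfies (3.1) with $g$ in place of $\mu$.

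For $t>0$, let $\mathcal C_t\subset R\times\mathcal H$ be the convex cone generated by

$$\{\sigma(1,\phi(x)):x\in G,\ \sigma=\pm1,\ g(x)=\sigma t\}.$$

We claim that $(0,g)$ is an interior point of $\mathcal C_t$ for small $t$. If not, separation gives, along a sequence $t\downarrow0$, unit vectors $(b_t,h_t)$ with $\langle h_t,g\rangle\le0$ and

$$\sigma(b_t+h_t(x))\ge0\qquad\text{whenever }x\in G,\ g(x)=\sigma t.\tag{A.8}$$

Pass to a subsequence with limit $(b,h)$. Every zero of $g$ in $G$ is approached by both level sets, so $b+h$ vanishes on the $(p-1)$-dimensional manifold $G\cap\{g=0\}$. Coprime polynomials have a common zero set of dimension at most $p-2$. Therefore $g$ divides $b+h$, which forces $b=0$ and $h=\beta g$ with $\beta\ne0$. Since $\langle h,g\rangle\le0$, we have $\beta<0$.

On a short segment through $0$ in the direction $\nabla g(0)$, the function $g$ is strictly increasing, while $b_t+h_t$ is strictly decreasing for small $t$. This contradicts (A.8) and proves the claim.

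Fix such a $t$. An interior point of $\mathcal C_t$ is a strictly positive combination of finitely many generators that span $R\times\mathcal H$. Write

$$(0,g)=\sum_jw_j\sigma_j(1,\phi(x_j)),\qquad w_j>0 .$$

Let $P(X=x_j)$ be proportional to $w_j$, and let $P(Y=\sigma_j\mid X=x_j)=\eta\in(1/2,1)$. Then $EY=0$, and $\mu$ is a positive multiple of $g$.

The conditional risk $\psi(u)=\eta\ell(u)+(1-\eta)\ell(-u)$ is convex and coercive, with $\psi'(0)<0$. Its minimizers are therefore positive. If they form a nontrivial interval, then $\ell(u)$ and $\ell(-u)$ are both affine on it, the latter with positive slope. Their slopes at any rational interior point then determine $\eta$. Avoiding countably many values of $\eta$, we obtain a unique minimizer $u^*>0$.

The population risk is minimized exactly when $b+f(x_j)=\sigma_ju^*$ for all $j$. Since the generators span, the only solution is $b_0=0$ and $f_0=(u^*/t)g$. Thus $f_0$ is a positive multiple of $\mu$. Theorem 2 gives both lower bounds, and Theorem 1 gives both upper bounds. □

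### A.7. Proof of Proposition 2.

Give observation $i$ the weight $\omega_i=1/n_+$ if $y_i=1$, and $\omega_i=-1/n_-$ otherwise. It suffices to arrange that

$$\sum_i\omega_i(x_i,x_i^2,\dots,x_i^k)=0.\tag{A.9}$$

Indeed, each $f\in\mathcal H$ then has the same mean $\bar f$ in both classes. Jensen's inequality gives

$$L(b,f,\tilde{\mathbb Z}_n)\ge L(b+\bar f,0,\tilde{\mathbb Z}_n)+\lambda\|f\|^2,$$

so every fit has $f=0$. For the hinge loss, such degenerate solutions were studied by Rifkin, Pontil and Verri (1999).

*The case $k=2$.* Set aside one observation of each label. For $0\le j\le p$, reserve also the first $j$ remaining positive observations and the first $p-j$ remaining negative ones. Let $M_j=-\sum\omega_ix_ix_i^T$, summed over all other observations.

Each $M_{j+1}-M_j$ is positive semidefinite. The number of positive eigenvalues of $M_j$ is thus a nondecreasing map of $\{0,\dots,p\}$ into itself, and it has a fixed point $j$. For this $j$, the matrix $M_j$ has $j$ positive and at most $p-j$ negative eigenvalues. Placing the $p$ reserved observations at suitable multiples of its eigenvectors cancels the quadratic part of (A.9).

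Place the remaining positive and negative observations at $\sqrt{n_+}\,w$ and $-\sqrt{n_-}\,w$. Their quadratic contributions cancel each other, and a suitable $w$ cancels the linear part.

*The case $k\ge3$.* We first show that a group of $O_k(\theta)$ observations, with fixed labels, can contribute $(t_1v,\dots,t_kv^k)$ to (A.9) for any $v\in R^p$ and $t\in R^k$. The map $\Psi(s)=\sum_{l=1}^k(s_l,\dots,s_l^k)$ has an invertible Vandermonde-type differential at $s^0=(1,\dots,k)$. So there is $\eta_k>0$ such that $\xi\Psi(s^0)$ is interior to its image whenever $|\xi-1|\le\eta_k$. Put

$$A_\pm=\Big\lceil\frac{n_\pm}{\eta_k\min(n_+,n_-)}\Big\rceil,\qquad\xi=\frac{A_-/n_-}{A_+/n_+},$$

so that $|\xi-1|\le\eta_k$. For $l=1,\dots,k$, place $A_+$ positive observations at $s_lv$ and $A_-$ negative ones at $lv$. They contribute the vector $t=(A_+/n_+)\{\Psi(s)-\xi\Psi(s^0)\}$. This covers a neighborhood of $0$, and dilating all positions covers $R^k$.

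For $1\le i<k$, every element of $S^i(R^p)$ is a linear combination of $O_k(p^{i-1})$ powers $v^i$. This is clear for $i\le2$, and follows from Lemma 2 and the surjectivity of (A.7) for $i\ge3$. Hence $O_k(p^{k-2})$ groups can contribute arbitrary tensors in the degrees below $k$, and zero in degree $k$.

Reserve these groups. Reserve also one observation with label $\operatorname{sign}c_j$ for each term of the configuration in Lemma 2 with $D=p$. Since $\dim S^k(R^p)\le d$, at most $m$ observations are reserved in all. Rescaling absorbs the weights in (A.7), so the latter observations can cancel the degree $k$ part of (A.9). The groups then cancel all lower degrees. □
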